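# Stable Matching with Arbitrary Multilayer Preferences: Lotteries Always Achieve Half Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching market with multilayer preferences, each agent ranks its potential partners in each of $\ell$ layers. For approval preferences, Bentert et al. showed that some matching is always individually weakly stable in half of the layers: in every pair, one agent weakly prefers its assigned partner to the other agent in at least half of the layers. For rankings, a single matching cannot guarantee more than one layer.

We show that a *lottery* over matchings restores the guarantee of one half, now as a probability over the matching and the layer. This holds for all weak orders, all graphs, and any number of layers, and the constant is optimal. The weaker pair version of the guarantee can be computed in polynomial time, whereas approximating the individual version within some constant is PPAD-complete.

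We also prove two deterministic existence theorems with bounds independent of the numbers of agents and layers. Rotating through $O(1/\varepsilon^2)$ matchings achieves $1/2-\varepsilon$ on average over rounds and layers. If an agent may have several partners and is judged in each layer by the best of them, then 14 partners achieve $1/2$, and $O(1/\delta)$ partners achieve $1-\delta$, which is asymptotically optimal.

## 1 Introduction

The theory of matching under preferences rests on an existence theorem: every instance of Stable Marriage has a matching without a blocking pair [16]. The theorem assumes that each agent has one ranking. An agent who uses several criteria, faces several scenarios, or represents a group has several rankings. Chen et al. [10] modeled this by giving each agent $\ell$ *layers* of preferences, and asked for matchings that are stable to a prescribed degree. They found that such matchings need not exist and that most of the associated decision problems are NP-hard. Bentert et al. [5] reached a similar conclusion for eleven stability notions under approval preferences.

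These results leave a designer with a basic question: *how much stability can be promised in every multilayer market?*

Bentert et al. found one strong promise. For approvals, there is always an $\lceil \ell/2\rceil$-*individually weakly stable* matching, even in non-bipartite markets. That is, in every pair, one agent has no reason to deviate in at least half of the layers. Their proof depends on there being only two levels of preference, and the statement fails for rankings. The obstacle is Condorcet's paradox. Whichever partner an agent receives, it may prefer another one in all layers but one.

For a single election, three remedies for this paradox are known: randomizing over the candidates, rotating through a few of them, and selecting a small committee. Agents in a market cannot apply these remedies separately. Many of them may select the same partner, and removing one candidate can change all of an agent's other choices, which defeats deferred acceptance. We prove that all three remedies nevertheless work for entire markets. The first loses nothing compared with a single election, and the other two lose only constant factors in size compared with the known bounds.

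### 1.1 Related Work

Besides Chen et al. [10] and Bentert et al. [5], Aziz et al. [2] studied stable matching under uncertain preferences, and Farczadi et al. [14] studied it under intransitive preferences. These works concern the complexity of finding one matching.

The closest existence result for several rankings that we know is due to Song et al. [27]. They consider two-sided markets in which each student has one ranking and each school has a committee. They round an equilibrium, perturbing thresholds and capacities by amounts bounded in terms of the committee sizes, and so they target capacities that are large compared with the number of rankings. Their notion also requires support for admitted students, which ours does not. In our setting all agents have many rankings, the graph is arbitrary, and the bounds do not depend on $\ell$.

For a single election, *maximal lotteries* beat or tie every candidate in expectation [15]. Charikar et al. [9] showed that support $O(1/\varepsilon^2)$ suffices up to an error of $\varepsilon$; Bourneuf et al. [6] independently obtained the corresponding bound for dominating sets. *Condorcet winning sets* were introduced by Elkind et al. [12]. Their size was bounded by a constant by Jiang et al. [19], by six by Charikar et al. [8], and by five by Song et al. [26]. A single election is the special case of our model in which the graph is a star. Kavitha et al. [20] study Condorcet winning sets of matchings in a different sense, with all agents voting in one election over entire matchings.

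For one layer, stable half-matchings and stable fractional hypergraph matchings always exist [28, 1]. The strategy of rounding a fixed point to a near-feasible stable outcome was used by Nguyen and Vohra [24].

### 1.2 Our Contributions

Of the eleven notions of Bentert et al., nine admit no constant guarantee even for lotteries (Example 1). We determine the optimal guarantee for the other two, weak pair stability and weak individual stability. Table 1 lists our results.

| outcome | always exists | computation |
|---|---|---|
| lottery, individual | $1/2$, optimal (T. 1) | $1/4$ in P (T. 2); $1/2-\varepsilon$ PPAD-complete for some $\varepsilon>0$ (T. 3) |
| lottery, pair | $1/2$, optimal (T. 1) | $1/2$ in P (T. 2) |
| schedule of $k$ matchings, individual | $1/2-O(1/\sqrt k)$ (T. 4) | – |
| $d$ partners per agent, individual | $1/2$ for $d=14$; $1-O(1/d)$, optimal order (Co. 1) | $1-O(\log d/d)$ in randomized polynomial time (Pr. 1) |

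*Table 1: Attainable degrees of stability. The positive results hold for all graphs, all weak orders, and all $\ell$. The hardness result holds for bipartite graphs of bounded degree, strict preferences, and constant $\ell$.*

We highlight three findings.

First, one half is attainable for arbitrary preferences once lotteries are allowed (Theorem 1). In a non-bipartite graph, a fractional matching usually has to be scaled down before it becomes a lottery. Here no scaling is needed, because our fixed point satisfies a quadratic inequality that implies all odd-set constraints. Pair and individual stability have the same optimal guarantee, but they differ in complexity (Theorems 2 and 3).

Second, constantly many matchings come arbitrarily close to this guarantee (Theorem 4). For one election this follows by sampling [9]. In a market, a union bound over the agents costs a logarithmic factor. We avoid it with a rounding lemma that controls all agents at once.

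Third, every guarantee on small committees in elections carries over to markets at a factor of less than three in size (Theorem 5). We prove this for arbitrary choice functions of bounded size, with no substitutability or consistency assumption.

## 2 Preliminaries

We write $[\ell]=\{1,\dots,\ell\}$ and $x(U)=\sum_{e\in U}x_e$.

**Preferences and Matchings.** An instance consists of a simple graph $G=(A,E)$ on $n$ agents and $\ell$ layers of preferences. Let $N(a)$ be the set of neighbors of $a$, let $E(a)$ be the set of edges at $a$, and let $E[S]$ be the set of edges inside $S\subseteq A$.

In layer $i$, agent $a$ has a weak order $\succeq_a^i$ on $N(a)\cup\{\square\}$. The symbol $\square$ stands for being unmatched and lies in the last indifference class. Approval preferences are the case of at most two classes. For $b,c\in N(a)$, let $p_a(c,b)$ be the fraction of layers $i$ with $c\succeq_a^i b$. Then

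$$p_a(c,b)+p_a(b,c)\ge 1\qquad\text{and}\qquad p_a(b,b)=1. \tag{1}$$

A *$d$-matching* is a set of edges in which each agent has at most $d$ partners, and a *matching* is a $1$-matching. A *lottery* is a probability distribution over matchings. Algorithms output lotteries as explicit lists with rational probabilities. A *schedule of length $k$* is the uniform lottery over $k$ matchings, with repetitions allowed.

**Notions of Stability.** Agent $a$ *favors* a $d$-matching $M$ over $b\in N(a)$ in layer $i$ if $c\succeq_a^i b$ for some $c$ that is a partner of $a$ in $M$ or is $\square$. In particular, this holds if $\{a,b\}\in M$. An edge *blocks* $M$ in layer $i$ if neither of its agents favors $M$ over the other.

Draw $M$ from a lottery and, independently, draw a uniformly random layer. The lottery is

- *$\theta$-individually stable* if every edge has an endpoint that favors $M$ over the other endpoint with probability at least $\theta$, and
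- *$\theta$-pair stable* if every edge blocks with probability at most $1-\theta$.

We use the same terms for a fixed $d$-matching, in which case only the layer is random. For a fixed matching and $\theta=\alpha/\ell$, they are exactly the $\alpha$-individual and $\alpha$-pair weak stability of Bentert et al. Note that $\theta$-individual stability implies $\theta$-pair stability, which implies $\theta/2$-individual stability by the union bound.

Individual stability does not compare the layers of different agents. By repeating layers, our existence results therefore also cover agents with different numbers of layers, a setting proposed by Bentert et al. for groups of different sizes.

For $x\in\mathbb R_{\ge0}^E$ and $\{a,b\}\in E$, define

$$f_a(b)=\sum_{c\in N(a)}x_{ac}\,p_a(c,b).$$

If $x$ is the vector of edge probabilities of a lottery, then $a$ favors the outcome over $b$ with probability at least $f_a(b)$. Equality holds if $\square$ is always strictly last.

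**Example 1.** Let $G$ be a star with center $a$ and $m\ge2$ leaves. In (i) and (ii), each leaf strictly prefers $a$ to $\square$ in all layers.

(i) Let the layers of $a$ be the $m$ cyclic shifts of one ranking. If $a$ is matched, then it prefers the cyclic predecessor of its partner in all layers but one. Thus no matching is $\theta$-pair stable for $\theta>1/m$.

(ii) Let $a$ have two opposite rankings. Under a lottery with edge probabilities $x$, the edge $\{a,b\}$ blocks with probability at least $(1-x_{ab})/2$. Some leaf has $x_{ab}\le 1/m$. Thus no lottery is $\theta$-pair stable for $\theta>1/2+1/(2m)$.

(iii) Let $a$ and each leaf approve each other in all layers. Under the strong and super notions of [5], each unmatched edge blocks in all layers, so some edge blocks with probability at least $1-1/m$. If instead $a$ and the $i$th leaf approve each other only in layer $i$, then every matching is weakly stable in at most one of the $m$ layers. Thus lotteries give no constant guarantee for any strong, super, global, or all-layers notion.

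## 3 Lotteries

**Individual Stability.** We begin by showing that the limit in Example 1(ii) can always be reached.

**Theorem 1.** *Every instance has a $1/2$-individually stable lottery. No larger constant can be guaranteed, even for pair stability on stars with two layers.*

*Proof.* The second statement is Example 1(ii). For the first, let $\varphi_e(x)=\max\{f_a(b),f_b(a)\}$ for $e=\{a,b\}$. Consider the continuous map $T\colon[0,1]^E\to[0,1]^E$ given by

$$T(x)_e=\min\bigl\{1,\max\{0,\;x_e+\tfrac12-\varphi_e(x)\}\bigr\}.$$

By Brouwer's theorem, $T$ has a fixed point $x$. Since $\varphi_e(x)\ge x_e$, no coordinate of $x$ equals one. Hence

$$\varphi_e(x)\ge\tfrac12\ \text{ for all } e\in E,\qquad\text{with equality if } x_e>0. \tag{2}$$

It remains to show that $x$ is a convex combination of matchings. By Edmonds' description of the matching polytope (see [17]), it suffices to prove that $x(E(a))\le1$ for all $a$ and that $x(E[S])\le(|S|-1)/2$ for all odd $S\subseteq A$ with $|S|\ge3$.

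Fix $a$ and let $t=x(E(a))$. By (2), we have $f_a(b)\le1/2$ whenever $x_{ab}>0$. Together with (1), this gives

$$\frac t2\;\ge\;\sum_b x_{ab}f_a(b)\;=\;\sum_{b,c}x_{ab}x_{ac}\,p_a(c,b)\;\ge\;\frac12\Bigl(t^2+\sum_b x_{ab}^2\Bigr).$$

Thus

$$\sum_b x_{ab}^2\le t(1-t), \tag{3}$$

and in particular $t\le1$.

Now let $a\in S$ with $|S|=s\ge3$, and let $y=\sum_{b\in S\cap N(a)}x_{ab}$. We claim that $y\le(s-1)/s$. This is clear if $y\le1/2$. Otherwise $1/2<y\le t$, so the Cauchy–Schwarz inequality and (3) give

$$\frac{y^2}{s-1}\le\sum_b x_{ab}^2\le t(1-t)\le y(1-y).$$

Dividing by $y$ and rearranging proves the claim. Summing over $a\in S$ yields $2x(E[S])\le s-1$. ∎

**Pair Stability.** For pair stability, the optimal guarantee can be reached efficiently. The greedy step below adapts an argument of Harutyunyan et al. [18] for fractional domination in digraphs.

**Theorem 2.** *A $1/2$-pair stable lottery can be computed in polynomial time. This lottery is also $1/4$-individually stable.*

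*Proof.* Let $s_e(M)$ be the fraction of layers in which $e$ does not block the matching $M$. Given weights $y\in\mathbb Q_{\ge0}^E$, we first find a matching $M$ with

$$\sum_{e\in E}y_e\bigl(s_e(M)-\tfrac12\bigr)\ge0. \tag{4}$$

For intersecting edges $e'=\{a,c\}$ and $e=\{a,b\}$, let $q(e',e)=p_a(c,b)$, so that $q(e,e)=1$. If $e'\in M$, then $s_e(M)\ge q(e',e)$.

Let $R$ be a nonempty set of edges of positive weight. By (1),

$$\sum_{e'\in R}y_{e'}\sum_{e\in R:\;e\cap e'\ne\emptyset}y_e\bigl(q(e',e)-\tfrac12\bigr)\ge0.$$

Hence the inner sum is nonnegative for some $e'\in R$. Start with $R$ containing all edges of positive weight. Repeatedly add such an edge $e'$ to $M$ and delete from $R$ all edges meeting it, including $e'$. The edges deleted in each step make a nonnegative total contribution to (4), which proves (4).

Now consider the system

$$y\ge0,\qquad \sum_e y_e\bigl(s_e(M)-\tfrac12\bigr)\le-1\quad\text{for all matchings } M.$$

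For any $y$, we can find a violated inequality in polynomial time. The ellipsoid method [17] therefore produces, in polynomial time, a family $\mathcal M$ of matchings whose inequalities are already infeasible together with $y\ge0$. By scaling, for every $y\ge0$ some $M\in\mathcal M$ satisfies (4). By the minimax theorem, some lottery over $\mathcal M$ has $\mathbb E[s_e(M)]\ge1/2$ for all $e$. We find it by linear programming. ∎

**Hardness of Individual Stability.** We next show that a fixed-point computation is unavoidable in Theorem 1. We use an approximate form of stable fractional hypergraph matching. The exact problem is PPAD-complete [22], and a reduction for approximate solutions appears in [29]. Since we need bounded degrees and a constant error, we include a short proof.

An instance of Lists consists of a set of *items* and a collection of ordered *lists*, each containing at most three distinct items. Every item occurs in at least one list. Let $\rho=1/200$. A solution assigns a value $t_h\in[0,1]$ to each item $h$ such that

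$$\Bigl|\,t_h-\min_{W\ni h}\Bigl(1-\sum_{g\text{ before }h\text{ in }W}t_g\Bigr)\Bigr|\le\rho, \tag{5}$$

where $W$ ranges over the lists containing $h$.

**Lemma 1.** *There is a constant $r\ge2$ such that Lists is PPAD-hard even if each item occurs in at most $r$ lists.*

*Proof.* We reduce from Pure-Circuit. Here, variables take values in $\{0,1,\bot\}$, and each variable is the output of exactly one gate. The gates impose the following constraints.

- A NOT gate negates its input if the input is in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has two outputs, at least one of which is in $\{0,1\}$. If its input is in $\{0,1\}$, then both outputs equal the input.

Finding a satisfying assignment is PPAD-hard even if each variable is the input of exactly one gate [11, Corollary 2.3].

We implement three operations, each with error at most $3\rho$.

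1. The list $(g,h)$ gives $t_h\approx1-t_g$.
2. The lists $(g,h)$ and $(g',h)$ give $t_h\approx1-\max\{t_g,t_{g'}\}$.
3. With new items $g_1,g_2$, the lists $(g,g_1)$, $(g_1,g_2)$, and $(g,g_2,h)$ give $t_{g_2}\approx\min\{t_g,1-t_g\}$. Hence $t_h\approx D(t_g)$, where $D(s)=\max\{0,1-2s\}$.

The inputs of an operation occur only in first positions of its lists. Using an item as an input therefore does not change its own condition (5).

The function $R=D\circ D$ equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Create one item per variable. Read a value of at most $1/4$ as $0$, a value of at least $3/4$ as $1$, and any other value as $\bot$. Implement NOT by $R(1-s)$, NOR by $R(1-\max\{s,s'\})$, and PURIFY by the two outputs $R(s)$ and $1-R(1-s)$.

Without errors, these expressions satisfy the gates, and the required Boolean outputs are exactly $0$ or $1$. Each expression composes at most four $2$-Lipschitz operations, so its error is at most $45\rho<1/4$. Finally, each item occurs in a bounded number of lists. ∎

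**Theorem 3.** *Finding a $1/2$-individually stable lottery is in PPAD. There are constants $\varepsilon>0$ and $\ell$ such that finding a $(1/2-\varepsilon)$-individually stable lottery is PPAD-hard, even for bipartite graphs of bounded degree with $\ell$ layers of strict preferences.*

*Proof.* The map $T$ from Theorem 1 is built from addition, maximum, minimum, and multiplication by rational constants. Finding an exact rational fixed point of such a map is in PPAD [13]. A rational point of the matching polytope can be decomposed into matchings in polynomial time [17]. This proves membership.

For hardness, we reduce from Lists. Fix the constants

$$K=4r,\qquad\gamma=\frac{\rho}{6K+2},\qquad\sigma=\frac1{(r^2+1)^2},\qquad\varepsilon=\frac{\sigma\gamma^3}3,\qquad\nu=\lceil\varepsilon^{-2}\rceil .$$

*Construction.* The agents are partitioned into *types*. Each list $W$ is a type with $\nu$ agents, and each item $h$ is a type with $K\nu$ agents. Each item $h$ also has its own *private* types, with $4K\nu$ agents each. These are one type $o$ and one type $\lambda_{W,W'}$ for each ordered pair of distinct lists containing $h$.

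Type $h$ is adjacent to its private types and to the lists containing it. We join all agents of adjacent types. The resulting graph is bipartite and has bounded degree, and each type has at most $r^2+1$ neighboring types.

Each type $X$ receives a skew-symmetric matrix $B_X$ indexed by its neighboring types. For an item $h$, we set

$$B_h(W,o)=\gamma^2,\qquad B_h(o,\lambda_{W,W'})=\gamma,\qquad B_h(W',\lambda_{W,W'})=1,\qquad B_h(W,\lambda_{W,W'})=-1.$$

For a list $W=(h_1,h_2,\dots)$, we set $B_W(h_i,h_j)=\gamma^{4-j}$ for $i<j$. All remaining entries not determined by skew-symmetry are zero.

Following McGarvey [23], we choose strict rankings with $\square$ last such that

$$p_a(c,b)=\tfrac12+\sigma B_X(Y,Z)\qquad\text{for } a\in X \text{ and distinct neighbors } c\in Y,\ b\in Z.$$

For each positive entry $B_X(Y,Z)$, we use two rankings, each with weight $\sigma B_X(Y,Z)$. The first lists $Y$, then $Z$, then the other neighbors. The second lists the other neighbors, then $Y$, then $Z$, and reverses the order within each of these three parts. The two rankings agree only on the comparisons between $Y$ and $Z$.

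The total weight used is less than one, and we split the rest equally between two opposite rankings. All weights come from a fixed finite set of rationals, so a constant number of layers realizes them.

*Passing to types.* Let $x$ be the vector of edge probabilities of a $(1/2-\varepsilon)$-individually stable lottery. Let $\xi_X(Y)$ be the probability that a uniformly random agent of $X$ is matched into $Y$, and let $u_X$ be the probability that it is unmatched. Set

$$g_X(Z)=\sum_Y\xi_X(Y)B_X(Y,Z).$$

We say that $X$ *guards* $Z$ if $g_X(Z)\ge u_X-\gamma^3$. We claim that of any two adjacent types $X$ and $Z$, one guards the other.

For $a\in X$ and $b\in Z$, we have $f_a(b)=F_a(Z)+x_{ab}/2$, where

$$F_a(Z)=\sum_Y\sum_{c\in Y}x_{ac}\bigl(\tfrac12+\sigma B_X(Y,Z)\bigr)\ge0.$$

The average of $F_a(Z)$ over $a\in X$ is $(1-u_X)/2+\sigma g_X(Z)$. If $X$ does not guard $Z$, then this average is below $1/2-3\varepsilon$. Consequently, more than $2\varepsilon|X|$ agents $a\in X$ have $F_a(Z)<1/2-2\varepsilon$.

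If $Z$ does not guard $X$ either, then more than $2\varepsilon|Z|$ agents $b\in Z$ have $F_b(X)<1/2-2\varepsilon$. Stability forces $x_{ab}>2\varepsilon$ for all such $a$ and $b$. Then $x(E(a))>4\varepsilon^2\nu>1$, a contradiction. This proves the claim.

*Items.* Fix an item $h$ and write $\xi=\xi_h$. Each private type $P$ of $h$ has $u_P\ge3/4$ and $g_P(h)=0$. Hence $P$ does not guard $h$, and so $h$ guards $P$. The sizes of the types also give $\sum_W\xi(W)\le r/K=1/4$.

Since $h$ guards $o$,

$$u_h+\gamma\sum_\lambda\xi(\lambda)\le\gamma^2\sum_W\xi(W)+\gamma^3\le\gamma^2/4+\gamma^3.$$

Thus $u_h+\sum_\lambda\xi(\lambda)\le\gamma/4+\gamma^2\le1/4$, and therefore $\xi(o)\ge1/2$.

Since $h$ guards $\lambda_{W,W'}$, we have $\xi(W)-\xi(W')\le\gamma\xi(o)+\gamma^3\le2\gamma$. Define $t_h=\min_{W\ni h}\xi_W(h)$. As $\xi_W(h)=K\xi(W)$, we obtain

$$t_h\le\xi_W(h)\le t_h+2K\gamma\qquad\text{for all } W\ni h. \tag{6}$$

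Finally, $\sum_W B_h(\lambda,W)=0$ for each type $\lambda$. The average of $g_h(W)$ over the lists $W\ni h$ is therefore $-\gamma^2\xi(o)<-\gamma^3$. Hence $h$ fails to guard some list containing it, and that list guards $h$.

*Lists.* Suppose that $W=(h_1,h_2,\dots)$ guards $h_j$. Then

$$\gamma^{3-j}\Bigl(u_W+\sum_{i>j}\xi_W(h_i)\Bigr)\le u_W+\sum_{i>j}\gamma^{4-i}\xi_W(h_i)\le\gamma^{4-j}+\gamma^3\le2\gamma^{4-j}.$$

Hence $\sum_{i\le j}\xi_W(h_i)\ge1-2\gamma$. By (6), it follows that $\sum_{i\le j}t_{h_i}\ge1-2\gamma-6K\gamma=1-\rho$.

On the other hand, (6) shows that the values $t_h$ in any list sum to at most one. Since each item is guarded by one of its lists, $t$ satisfies (5). ∎

## 4 Short Schedules

The lottery of Theorem 1 may use many matchings. We now replace it by a short schedule. The main step is a rounding lemma whose error depends on neither $n$ nor $\ell$.

Suppose that each agent $a$ has $\ell$ linear orders of $E(a)$. For $w\in\mathbb R^E$, define

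$$\operatorname{disc}_a(w)=\frac1\ell\sum_{i\in[\ell]}\max\bigl\{|w(U)| : U\text{ is a prefix of the } i\text{th order of } a\bigr\}.$$

The following proof uses the iterative scheme of Beck and Fiala [4]. It pays for errors with the variance of the unrounded variables, an idea familiar from potential-based discrepancy minimization (see [3]).

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, and let $z\in[0,1]^E$ satisfy $z(E(a))\le k$ for all $a$. Then there is $y\in\{0,1\}^E$ with $\operatorname{disc}_a(y-z)\le C\sqrt k$ for all $a$.*

*Proof.* For each edge with $z_e\in\{0,1\}$, set $y_e=z_e$ and discard the edge. Let $J=\lceil\log_2k\rceil$. For $y\in[0,1]^E$, we write $w=y-z$.

*Blocks.* Fix an agent and one of its orders. The *position* of an edge is the $z$-weight of the edges strictly before it, a number in $[0,k)$. For $j=0,\dots,J$, divide $[0,k)$ into $2^j$ equal half-open intervals. The edges with positions in one such interval form a *block of level $j$*. Such a block $I$ satisfies $z(I)\le k2^{-j}+1$.

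Every prefix $U$ is a disjoint union of at most one block of each level and a subset $R$ of one block $I^*$ of level $J$. Moreover,

$$|w(R)|\le\max\{y(I^*),z(I^*)\}\le|w(I^*)|+2.$$

Therefore

$$|w(U)|\le2+2\sum_{j=0}^J\ \max_{I\text{ of level }j}|w(I)|. \tag{7}$$

*Potentials.* Let $\mathcal B_{a,i,j}$ be the set of blocks of level $j$ in the $i$th order of $a$. Define

$$Q_I(y)=w(I)^2+20\sum_{e\in I}y_e(1-y_e)+100,\qquad \Phi_a(y)=\frac1\ell\sum_{i\in[\ell]}\sum_{j=0}^J2^{j/2}\sum_{I\in\mathcal B_{a,i,j}}Q_I(y)^2.$$

Since $k2^{-j}>1/2$, a block of level $j$ has $Q_I(z)\le260\,k2^{-j}$. Hence $\Phi_a(z)\le260^2k^2\sum_j2^{-j/2}=O(k^2)$.

If $\Phi_a(y)\le\Phi_a(z)$, then Jensen's inequality gives, for each $j$,

$$\frac1\ell\sum_i\max_{I\in\mathcal B_{a,i,j}}|w(I)|\le\bigl(2^{-j/2}\Phi_a(y)\bigr)^{1/4}=O\bigl(2^{-j/8}\sqrt k\bigr).$$

Summing over $j$ and using (7), we obtain

$$\Phi_a(y)\le\Phi_a(z)\quad\Longrightarrow\quad\operatorname{disc}_a(y-z)=O(\sqrt k). \tag{8}$$

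*Curvature.* Let $\mathbf 1_I$ be the indicator vector of $I$. The Hessian of $Q_I^2$ is

$$\Bigl(2\nabla Q_I\nabla Q_I^{\top}+4Q_I\mathbf 1_I\mathbf 1_I^{\top}\Bigr)-80\,Q_I\operatorname{diag}(\mathbf 1_I).$$

The matrix in parentheses is positive semidefinite and is supported on $I$. Its diagonal entry at $e\in I$ is

$$2\bigl(2w(I)+20(1-2y_e)\bigr)^2+4Q_I\le16\,w(I)^2+1600+4Q_I\le20\,Q_I.$$

Thus, on the coordinates $E(a)$, the Hessian of $\Phi_a$ has the form $P-D$. Here $P$ is positive semidefinite, $D$ is diagonal with positive entries, and $P_{ee}\le D_{ee}/4$.

Restrict these matrices to any $d_a$ of the coordinates. Then $D^{-1/2}PD^{-1/2}$ has trace at most $d_a/4$, so at most $d_a/4$ of its eigenvalues are at least one. The restricted Hessian is therefore negative definite on a subspace of codimension at most $d_a/4$.

*Rounding.* Start with $y=z$. Let $F$ be the set of edges on which $y$ is fractional, and let $d_a=|F\cap E(a)|$. Call $a$ *active* if $d_a\ge5$. We never change an integral coordinate, and we maintain $\Phi_a(y)\le\Phi_a(z)$ for all active agents.

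Suppose that some agent is active. Consider all points $y'\in[0,1]^E$ that agree with $y$ outside $F$ and satisfy $\Phi_a(y')\le\Phi_a(z)$ for all currently active $a$. They form a nonempty compact set. Choose $y'$ in this set with maximum Euclidean norm. We claim that $y'$ is integral on some edge of $F$.

Assume that it is not. We look for a direction $v\in\mathbb R^F$. For each active $a$, we require that $v$ is orthogonal to $\nabla\Phi_a(y')$ and that its restriction to $F\cap E(a)$ lies in the subspace found above, taken at the point $y'$. The number of linear conditions is at most

$$\sum_{a\text{ active}}\Bigl(\frac{d_a}4+1\Bigr)<\sum_{a\text{ active}}\frac{d_a}2\le|F|.$$

So there is a solution $v\ne0$. For each active $a$, either $v$ vanishes on $E(a)$, or $\Phi_a$ has zero first derivative and negative second derivative along $v$. Hence both points $y'\pm\tau v$ are feasible for small $\tau>0$. One of them has larger norm than $y'$, a contradiction.

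We replace $y$ by $y'$ and repeat until no agent is active. Then we round the remaining coordinates arbitrarily.

At the first moment when an agent $a$ is inactive, the inequality $\Phi_a(y)\le\Phi_a(z)$ still holds, so (8) applies. Afterwards at most four coordinates in $E(a)$ change, which increases $\operatorname{disc}_a(y-z)$ by at most four. ∎

To turn the rounded vector into matchings, we use edge coloring. For a multigraph with edge multiplicities $\mu$ and maximum degree $\Delta$, let $\Gamma$ be the maximum of $2\mu(E[S])/(|S|-1)$ over odd sets $S$ with $|S|\ge3$, or zero if there is no such set. By a theorem of Scheide [25], the edges can be partitioned into at most $\max\{\Delta+\sqrt\Delta,\lceil\Gamma\rceil\}$ matchings. This also follows from the Goldberg–Seymour theorem [7].

**Theorem 4.** *There is an absolute constant $C'$ such that, for every integer $k\ge1$, every instance has a $(1/2-C'/\sqrt k)$-individually stable schedule of length $k$.*

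*Proof.* Let $x$ be the fixed point from the proof of Theorem 1. Break all ties to obtain $\ell$ linear orders of each set $E(a)$. Apply Lemma 2 to the fractional parts of $kx$, and add back the integer parts. This gives multiplicities $\mu\in\mathbb Z_{\ge0}^E$ with

$$\mu_e\le kx_e+1\qquad\text{and}\qquad\operatorname{disc}_a(\mu-kx)\le C\sqrt k.$$

As $E(a)$ is a prefix of each order of $a$, we have $\Delta\le k+C\sqrt k$.

Let $S$ be an odd set of size $s\ge3$. Since $x(E[S])\le(s-1)/2$ and $|E[S]|\le s(s-1)/2$,

$$\frac{2\mu(E[S])}{s-1}\le\min\Bigl\{k+s,\ \Delta+\frac{\Delta}{s-1}\Bigr\}.$$

Use the first term if $s\le\sqrt k+1$ and the second term otherwise. This shows that $\Gamma\le k+O(\sqrt k)$.

Hence the multigraph splits into $k+O(\sqrt k)$ matchings. Keep $k$ of them, adding empty matchings if necessary. Each agent loses $O(\sqrt k)$ edges in this step.

Consider an edge $\{a,b\}$. By (2), we may assume that $f_a(b)\ge1/2$. The set $U_i=\{\{a,c\}\in E: c\succeq_a^i b\}$ is a prefix of the $i$th order of $a$. Therefore, under the schedule, $a$ favors the outcome over $b$ with probability at least

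$$\frac1k\Bigl(\frac1\ell\sum_i\mu(U_i)-O(\sqrt k)\Bigr)\ge f_a(b)-O(1/\sqrt k). \qquad ∎$$

On stars, Theorem 4 recovers the theorem of Charikar et al. [9] up to the constant factor. In particular, any better dependence on $k$ for markets would also improve their bound for single elections.

## 5 Few Partners Lead to Stability

We now allow each agent several partners at the same time. This is natural when the layers are scenarios and an agent turns to its best partner for the scenario that occurs.

We need a special case of the rounding theorem of Király et al. [21]. We include their argument for completeness.

**Lemma 3.** *Let $k\ge1$ be an integer. Suppose that each agent has a probability distribution over subsets of $A$ of size at most $k$, and that each agent lies in at most $k$ of the random sets in expectation. Then one set can be selected from the support of each distribution so that each agent lies in at most $2k-1$ selected sets. For explicitly given rational distributions, this takes polynomial time.*

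*Proof.* Let $z_{a,S}$ be the probability that $a$ selects $S$. The *load* of $b$ is $\sum_{a}\sum_{S\ni b}z_{a,S}$. Call $b$ *open* if at least $2k$ terms of this sum are positive.

We modify $z$ while preserving all integral variables, all sums $\sum_Sz_{a,S}=1$, and the loads of all open agents. Thus open agents always have load at most $k$. Once $z$ is integral, no agent can be open, and we are done.

Suppose that the set $X$ of fractional variables is nonempty. Let $g$ be the number of agents owning a variable in $X$, and let $q$ be the number of open agents. Each open $b$ satisfies

$$\sum_{(a,S)\in X:\;b\in S}(1-z_{a,S})\ge2k-k=k.$$

Summing over the open agents gives $kq\le k\sum_{X}(1-z_{a,S})=k(|X|-g)$. Hence $g+q\le|X|$.

If equality holds, then every set occurring in $X$ consists of exactly $k$ open agents. In that case, restricted to $X$, the $q$ load equations sum to $k$ times the sum of the other $g$ equations.

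In either case, the equations have rank less than $|X|$. We can therefore move along a line preserving them until another variable becomes integral. ∎

The next theorem assigns responsibility for each edge to at least one of its endpoints. Each agent then chooses among the neighbors for which it is responsible, and no agent is chosen too often.

**Theorem 5.** *Let $G=(A,E)$ be a graph and let $k\ge1$ be an integer. For each $a\in A$ and each $F\subseteq N(a)$, let $C_a(F)\subseteq F$ be an arbitrary set of size at most $k$. Then there are sets $F_a\subseteq N(a)$ such that*

1. *each edge $\{a,b\}$ satisfies $b\in F_a$ or $a\in F_b$, and*
2. *$\{\{a,c\}: a\in A,\ c\in C_a(F_a)\}$ is a $(3k-1)$-matching.*

*Proof.* Give each agent a *price* $\pi_a\in[0,n+1]$. For $\tau\in[0,1]$, let

$$F_a(\tau)=\{b\in N(a):\pi_b\le\pi_a+\tau\}.$$

Whichever value of $\tau$ each agent uses, the first condition holds, because an endpoint of maximum price is responsible for the edge.

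Let each agent $a$ draw $\tau$ uniformly from $[0,1]$ and select $C_a(F_a(\tau))$. Let $L_b(\pi)$ be the expected number of agents that select $b$. This function is continuous in $\pi$. Indeed, changing each price by at most $\eta$ affects $F_a(\tau)$ only if $\tau$ is within $2\eta$ of one of the numbers $\pi_c-\pi_a$.

By Brouwer's theorem, the map

$$\pi_b\mapsto\min\bigl\{n+1,\max\{0,\ \pi_b+L_b(\pi)-k\}\bigr\}\qquad(b\in A)$$

has a fixed point $\pi$. At this point, $L_b\ge k$ whenever $\pi_b>0$, and $L_b\le k$ whenever $\pi_b<n+1$.

We claim that $L_b\le k$ for all $b$. This is immediate unless some price equals $n+1$. In that case, the prices divide $[0,n+1]$ into at most $n$ intervals, so one of these intervals has length greater than one. Let $Z$ be the set of agents whose price is at least the upper end of this interval.

No agent outside $Z$ ever selects an agent in $Z$. Hence $\sum_{b\in Z}L_b\le k|Z|$. All prices in $Z$ are positive, so each term of this sum is at least $k$. Thus each term equals $k$. Since $Z$ contains all agents of price $n+1$, the claim follows.

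By Lemma 3, each agent $a$ can fix a value $\tau_a$ so that each agent is selected at most $2k-1$ times. Set $F_a=F_a(\tau_a)$. Each agent also selects at most $k$ partners itself, which gives the second condition. ∎

We apply this theorem using two known facts about elections with strict rankings. Call a set $S$ of candidates *$\theta$-winning* if, for each candidate $b\notin S$, at least a $\theta$ fraction of the voters prefer some member of $S$ to $b$. Every election has a $1/2$-winning set of size at most five [26]. Every election also has a $(1-\delta)$-winning set of size $O(1/\delta)$ [19, 8].

**Corollary 1.** *If every election has a $\theta$-winning set of size at most $k$, then every instance has a $\theta$-individually stable $(3k-1)$-matching. In particular, every instance has*

- *a $1/2$-individually stable $14$-matching, and*
- *for each $\delta\in(0,1/2]$, a $(1-\delta)$-individually stable $O(1/\delta)$-matching.*

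*The order $1/\delta$ is optimal.*

*Proof.* Break all ties. Let $C_a(F)$ be a $\theta$-winning set of size at most $k$ in the election whose candidates are $F$ and whose voters are the layers of $a$. Apply Theorem 5. If $b\in F_a$, then $a$ favors the resulting edge set over $b$ in at least a $\theta$ fraction of the layers.

For optimality, consider Example 1(i). If the center has at most $d$ partners, then there is a cyclic run of at least $(m-d)/d$ leaves that are not its partners. The center prefers the last leaf of this run to all its partners in every layer whose ranking starts in the run. Hence $\delta\ge1/d-1/m$, and $m$ can be arbitrarily large. ∎

At the cost of a logarithmic factor, such an outcome can be found efficiently. In particular, a constant number of partners suffices to reach one half in randomized polynomial time.

**Proposition 1.** *For $\delta\in(0,1/2]$, a $(1-\delta)$-individually stable $O(\delta^{-1}\log\delta^{-1})$-matching can be found by a randomized algorithm in expected time polynomial in the input size and $1/\delta$.*

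*Proof.* Break all ties, keeping $\square$ last. This can only make stability harder to achieve. By Corollary 1, there is a $(1-\delta/4)$-individually stable $d$-matching for a known $d=O(1/\delta)$.

Let $U^i_{ab}=\{\{a,c\}\in E:c\succeq_a^ib\}$. We compute $x\in[0,1]^E$ and numbers $s_{ab}\ge0$, one for each ordered pair of adjacent agents, such that

$$x(E(a))\le d,\qquad s_{ab}+s_{ba}=1,\qquad\frac1\ell\sum_i\min\{s_{ab},x(U^i_{ab})\}\ge\Bigl(1-\frac\delta4\Bigr)s_{ab}.$$

With auxiliary variables for the minima, this is a linear program. The $d$-matching above yields an integral solution, so it is feasible.

Each edge can be written as $\{a,b\}$ with $s_{ab}\ge1/2$. A layer with $x(U^i_{ab})<1/4$ contributes less than $s_{ab}/2$ to the sum. Such layers therefore form at most a $\delta/2$ fraction of all layers.

In each layer of $a$, mark the shortest prefix of $E(a)$ with $x$-weight at least $1/4$, if there is one. Let $\kappa=\lceil4\ln(8/\delta)\rceil$ and $k=4\kappa d$. Call $R\subseteq E(a)$ *good* if $|R|\le k$ and $R$ misses the marked prefix in at most $\delta\ell/2$ layers. Any edge set containing a good set for each agent is $(1-\delta)$-individually stable.

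Sample each $e\in E(a)$ independently with probability $\min\{1,\kappa x_e\}$. The expected size of the sample is at most $k/4$. Each marked prefix is missed with probability at most $e^{-\kappa/4}\le\delta/8$. By two applications of Markov's inequality, the sample is good with probability at least $1/2$. Conditioned on being good, it therefore contains $e$ with probability at most $2\kappa x_e$.

For each agent, draw $\Theta(\log n)$ independent good samples by rejection. View them as sets of neighbors, and take the uniform distribution over them. The resulting load of each agent has expectation at most $2\kappa d=k/2$. By a Chernoff bound, all loads are at most $k$ with probability at least $1/2$. We repeat the sampling until this happens.

Lemma 3 now selects one good set per agent such that their union is a $(3k-1)$-matching. ∎

## 6 Conclusion

The guarantee of one half that Bentert et al. proved for approvals extends to all multilayer weak orders if the matching may be drawn at random. Short schedules approach this guarantee, and a bounded number of partners per agent exceeds it. None of the bounds depends on the size of the market or on the number of layers.

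Several questions remain. The largest degree of individual stability that a lottery can reach in polynomial time is at least $1/4$ and, unless all problems in PPAD are polynomial-time solvable, is bounded away from $1/2$. We do not know its exact value. We also do not know whether the bound $3k-1$ in Theorem 5 is optimal, or whether the logarithmic factor in Proposition 1 can be removed.

Finally, it would be interesting to determine the best guarantee for individual stability when coalitions may have more than two members. The fixed point from Theorem 1 can still be defined there, but Edmonds' description is no longer available to turn it into a lottery.
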